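\documentclass[11pt,a4paper]{article}
\usepackage[top=1in,bottom=1in,left=1.15in,right=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}

\title{\bf List estimation of a constant diffusion coefficient\\
under any proportion of replacement outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

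\begin{abstract}
A one-dimensional ergodic diffusion with a regular parametric drift and a
constant diffusion coefficient $\sigma$ is observed $n$ times with step $h$,
where $nh\ge1$ and $nh^2\to0$. Each observation is replaced, independently with
a fixed probability $\ep\in(0,1)$, by an arbitrary value that may depend on the
whole path. Point estimation breaks down at $\ep=1/2$. We show that for every
$\ep<1$ there is a list of $K=\lfloor 1/(1-\ep)\rfloor$ estimates, one of which
is within
\[
\max\{n^{-1/(2p)},\,h^{1/(2p-2)}\},\qquad
p=\lfloor 1/(1-\ep)\rfloor+\lceil 1/(1-\ep)\rceil-1,
\]
of $\sigma$, up to a logarithmic factor. No shorter list is consistent. No list
of fixed length improves the rate by more than a logarithmic factor; when the
second term dominates, this is proved for strongly mean-reverting drifts.
On a fixed horizon the optimal exponent therefore passes through
$1/4,1/6,1/8,1/10,\ldots$ as $\ep$ increases. The drift parameter can be
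estimated at nearly the clean-data rate if $\ep<1/2$. If $\ep\ge1/2$ and the
drift is strongly mean-reverting, no list of fixed length estimates it at a
polynomial rate.
\end{abstract}

\section{Introduction}

Gross errors in a high frequency record can ruin quasi-likelihood inference for
a diffusion, and several robust alternatives are available.
\citet{LT} developed bounded-influence estimation. \citet{LS}, \citet{Song} and
\citet{Barick} used the density power divergence and obtained limit theorems for
uncontaminated data. \citet{EM} proved that robustified quasi-likelihood
estimators of volatility keep the rate $n^{-1/2}$ in the presence of finitely
many jumps and spikes.

Our starting point is the work of \citet{NS}, who adapted to diffusions the
$\gamma$-divergence, a tool intended for heavy contamination \citep{FE}.
They prove asymptotic normality for clean data and compute conditional influence
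functions. They also simulate additive and replacement outliers in a fixed
proportion $\ep$, and conclude that the estimator remains consistent. Their limit
theorem does not cover that situation, and for general replacement outliers
consistency fails (Remark~\ref{rem:gamma}). This leaves the underlying question:
what can be learned about a diffusion when a fixed, possibly large, proportion of
the observations is wrong?

We answer it, up to logarithmic factors and for every $\ep\in(0,1)$, for
diffusions with a constant diffusion coefficient $\sigma$, which is the model of
their limit theorem. Outliers occur at independent random times and take
arbitrary values. If $\ep\ge1/2$ they can trace out a second diffusion, so that
the best one can hope for is a short list of candidates. Let
\begin{equation}\label{eq:rate}
K=\Big\lfloor\frac1{1-\ep}\Big\rfloor,\qquad
p=K+\Big\lceil\frac1{1-\ep}\Big\rceil-1,\qquad
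r_n=\max\big\{n^{-1/(2p)},\,h^{1/(2p-2)}\big\}.
\end{equation}
Thus $p=2K-1$ if $1-\ep=1/K$, and $p=2K$ otherwise. Assume $nh\ge1$, $nh^2\to0$,
and the smoothness, ergodicity and identifiability conditions of
Section~\ref{sec:asymp}. We prove the following.
\begin{enumerate}[label=(\roman*)]
\item A list of $K$ numbers locates $\sigma$ within $r_n(\log n)^9$. No shorter
list is consistent.
\item No list of fixed length locates $\sigma$ within $r_n(\log n)^{-3}$. If the
second term of $r_n$ dominates, we assume for this that the drift is strongly
mean-reverting, as it is for the Ornstein--Uhlenbeck process.
\item For $\ep<1/2$ the drift parameter can be estimated within
$(nh)^{-1/2}(\log n)^9$. For $\ep\ge1/2$ and a strongly mean-reverting drift, no
list of fixed length locates it within $(\log n)^{-3}$.
\end{enumerate}
So $\sigma$ is recoverable at a polynomial rate, up to finitely many
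alternatives, even when $99\%$ of the data are arbitrary. The exponent is constant
between the points $\ep=1/2,2/3,3/4,\ldots$, and takes a separate value at each
of them. By contrast, for an independent $N(0,\sigma^2)$ sample in the model of
\citet{Huber}, a single contaminated law is compatible with a whole interval of
values of $\sigma$ as soon as $\ep>0$.

The mechanism is as follows. Two paths whose diffusion coefficients differ by
$\delta$ must, within a stretch of $k$ observations, stay apart for about
$k\delta^4$ consecutive observations. Repeating this $K$ times separates $K+1$
paths from one another, and they cannot then all pass through a proportion
$1-\ep$ of the data. The harder part is to show that a factor $\delta^4$ is really
lost at every repetition. We do this by changing $\sigma$ through sparse random
modifications of the path at several scales, scheduled so that many hypotheses
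share only $K$ values at each time.

The replacement model goes back to \citet{MY}. The closest work known to us is
\citet{CKMY}, who study the same kind of contamination for state estimation in a
known linear system with $\ep<1/2$, and point out the two-path ambiguity at
$\ep=1/2$. Estimation by lists comes from \citet{BBV} and \citet{CSV}; see
\citet{DKS} for Gaussian means. From that literature we take the idea of bounding
the length of a list by counting disjoint sets of inliers. There the samples are
independent and the error does not tend to zero. Proving lower bounds by
exhibiting a common contaminated law is also standard \citep[e.g.][]{CGR}.
Quadratic variation on coarse grids is a familiar device for noisy data
\citep{ZMA}, and independent measurement noise also leads to the exponent $1/4$
\citep{GJ}.

Section~\ref{sec:list} describes the model and the estimator.
Section~\ref{sec:asymp} states the upper bounds and Section~\ref{sec:limits} the
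lower bounds. Section~\ref{sec:conc} records what is left open. The proofs are in
the appendices.

\section{Robust list estimation}\label{sec:list}

\subsection{Replacement outliers}

Let $w$ be a Wiener process, let $x_0\in\R$ be fixed, and let
\begin{equation}\label{eq:sde}
dX_t=b(X_t,\mu)\,dt+\sigma\,dw_t,\qquad X_0=x_0 .
\end{equation}
The parameter $\theta=(\mu,\sigma)$ lies in
$\Theta=\Theta_\mu\times[\sigma_-,\sigma_+]$, where $\Theta_\mu\subset\R^d$ is
compact and convex with nonempty interior and $0<\sigma_-<\sigma_+$. The invariant
law is $\nu_\theta$. Throughout, $h=h_n$ and
\[
T=nh\ge1,\qquad nh^2\to0,\qquad L=\log n,\qquad \alpha=1-\ep .
\]
This covers a fixed horizon as well as $T\to\infty$.

\begin{definition}\label{def:RO}
Let $P$ be a law on $\R^n$. An \emph{$\ep$-contamination} of $P$ is the law of a
vector
\[
Y_i=(1-R_i)U_i+R_iZ_i,\qquad i=1,\ldots,n,
\]
where $U\sim P$, the $R_i$ are independent Bernoulli$(\ep)$ variables independent
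of $U$, and $Z$ is any random vector on the same probability space. We write
$\cQ_n(\theta)$ for the set of $\ep$-contaminations of the law of
$(X_h,\ldots,X_{nh})$.
\end{definition}

This is the replacement model of \citet[Section~5.2]{NS}, with no restriction on
$Z$. It contains the additive model. The class grows with $\ep$, so only an upper
bound on the proportion of outliers has to be known. For a length $M$ and a radius
$r$, define
\[
\cR_n^\sigma(M,r)=\inf_{\hat\sigma_1,\ldots,\hat\sigma_M}\ \sup_{\theta\in\Theta}\
\sup_{Q\in\cQ_n(\theta)}Q\Big(\min_{j\le M}|\hat\sigma_j-\sigma|>r\Big),
\]
where the infimum is over all measurable functions of $Y$. Define
$\cR_n^\mu(M,r)$ in the same way for $\mu$. The case $M=1$ is point estimation.

\subsection{Estimation for SDE using typical paths}

We keep a parameter value if some path that is typical for it passes through
enough of the data. Below, an interval is a set of consecutive integers in
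$\{1,\ldots,n\}$, and $W_1$ is the Wasserstein distance, that is, the $L^1$
distance between distribution functions.

\begin{definition}\label{def:typ}
A pair $(x,I)$ with $x\in\R^n$ and $I\subset\{1,\ldots,n\}$ is
\emph{$\theta$-typical} if the following hold.
\begin{enumerate}[label=(T\arabic*),ref=(T\arabic*)]
\item\label{T1} $|x_i|\le L$ and $|x_j-x_i|\le L^2\sqrt{|j-i|h}$ for all $i,j$.
\item\label{T2} For all positive integers $a,s,N$ with $a+Ns\le n$,
\[
\bigg|\Big(\frac1{Nsh}\sum_{j=1}^Ne_j^2\Big)^{1/2}-\sigma\bigg|\le\frac{L^2}{\sqrt N},
\quad
e_j=x_{a+js}-x_{a+(j-1)s}-h\!\!\sum_{l=a+(j-1)s}^{a+js-1}\!\!b(x_l,\mu).
\]
\item\label{T3} The empirical law of $x_1,\ldots,x_n$ is within $LT^{-1/2}$ of
$\nu_\theta$ in $W_1$.
\item\label{T4} $|I\cap J|\ge\alpha|J|-L\sqrt{|J|}$ for every interval $J$.
\item\label{T5} For every interval $J$ with $|J|\le1/h$,
\[
\bigg|\sum_{i:\ i-1,\,i\in I\cap J}\frac{(x_i-x_{i-1})^2}{h}-\alpha^2\sigma^2|J|\bigg|
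\le L^3\sqrt{|J|}.
\]
\end{enumerate}
\end{definition}

Our estimator is the set
\[
\hat\Theta_n=\{\theta\in\Theta:\ \text{some $\theta$-typical pair $(x,I)$ has
$x_i=Y_i$ for all $i\in I$}\}.
\]
The conditions are closed and $x$ ranges over a compact set. Hence $\hat\Theta_n$
is compact and has a closed graph as a function of $Y$. Let $\hat\Sigma_n$ be its
projection on the $\sigma$-axis. Given $\delta>0$, we obtain a measurable list by
setting $\hat\sigma_1=\min\hat\Sigma_n$ and
$\hat\sigma_{j+1}=\min(\hat\Sigma_n\cap[\hat\sigma_j+\delta,\infty))$ for as long as
these sets are nonempty. Every point of $\hat\Sigma_n$ is within $\delta$ of this
list.

\section{Asymptotic properties}\label{sec:asymp}

The letters $c,C$ denote positive constants that do not depend on $n$ or $\theta$.
We use the following assumptions.
\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*)]
\item\label{A1} The function $b$ is continuously differentiable in $(x,\mu)$, with
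$|\partial_xb|\le C$ and $|\partial_\mu b|\le C(1+|x|)$.
\item\label{A2} $x\,b(x,\mu)\le C-cx^2$ for all $x$ and $\mu$.
\item\label{A3} The functions $b(\cdot,\mu)$ are distinct for distinct $\mu$, and
$v^\top\partial_\mu b(\cdot,\mu)\not\equiv0$ for all $\mu$ and all $v\ne0$.
\item\label{A4} (Strong mean reversion.) $\partial_xb(x,\mu)\le-c$ for all $x$ and
$\mu$.
\end{enumerate}
Assumption \ref{A3} corresponds to (A6) and (A7) of \citet{NS}. Assumption
\ref{A4} is used only in Section~\ref{sec:limits}. The Ornstein--Uhlenbeck model
$b(x,\mu)=-\mu x$ with $\Theta_\mu\subset(0,\infty)$ satisfies all four.

\begin{theorem}\label{thm:upper}
Assume \ref{A1}--\ref{A3}, $nh\ge1$ and $nh^2\to0$. Fix $\ep\in(0,1)$, and let
$K,p,r_n$ be given by \eqref{eq:rate}. Then
\[
\inf_{\theta\in\Theta}\ \inf_{Q\in\cQ_n(\theta)}Q(\theta\in\hat\Theta_n)\to1 .
\]
Moreover, the following hold for all large $n$ and every $Y\in\R^n$.
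\begin{enumerate}[label=\textup{(\alph*)}]
\item The set $\hat\Sigma_n$ does not contain $K+1$ points at mutual distances at
least $r_nL^9$.
\item If $\ep<1/2$, then $|\mu-\mu'|\le T^{-1/2}L^9$ for all
$\theta,\theta'\in\hat\Theta_n$.
\end{enumerate}
Consequently $\cR_n^\sigma(K,r_nL^9)\to0$, and $\cR_n^\mu(1,T^{-1/2}L^9)\to0$ if
$\ep<1/2$.
\end{theorem}

The proof is given in Appendix~\ref{app:upper}. In part (b), $T^{-1/2}$ is the
optimal rate for clean data \citep{Gobet}.

\begin{remark}\label{rem:gamma}
The $\gamma$-divergence estimator with $\gamma>0$ is not consistent over this
contamination class, however small the fixed $\ep>0$ is. Let the true value
$\sigma_0$ be an interior point and take $Z_i=X_{ih}+\sqrt h$. The normalized
increments are approximately $\sigma_0\xi_i+R_i-R_{i-1}$, with $\xi_i$ standard
normal. The contrast of \citet[Section~3]{NS}, divided by $n$, therefore converges
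uniformly in probability to
\[
-\sigma^{-\gamma/(1+\gamma)}\Big(1+\frac{\gamma\sigma_0^2}{\sigma^2}\Big)^{-1/2}
\Big[1-2\ep(1-\ep)\Big(1-e^{-\gamma/\{2(\sigma^2+\gamma\sigma_0^2)\}}\Big)\Big].
\]
The factor before the bracket is nonzero and stationary at $\sigma_0$, whereas the
bracket has a positive derivative. So $\sigma_0$ does not minimize the limit.
\end{remark}

\section{Limits of robustness}\label{sec:limits}

We now show that neither the length nor the exponent in Theorem~\ref{thm:upper}
can be improved.

\begin{theorem}\label{thm:lower}
Assume \ref{A1}, \ref{A2}, $nh\ge1$ and $nh^2\to0$, and fix $\ep\in(0,1)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $M<K$, then $\cR_n^\sigma(M,r)\ge1/K$ for some $r>0$ and all $n$.
\item Assume in addition either \ref{A4}, or that $n^{p-1}h^p\le1$ for all large
$n$, which means $r_n=n^{-1/(2p)}$. Then, for every fixed $M$,
\[
\cR_n^\sigma(M,r_nL^{-3})\to1 .
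\]
\end{enumerate}
Both statements remain true when $\mu$ is known.
\end{theorem}

For the drift parameter, the transition at $\ep=1/2$ is more severe.

\begin{theorem}\label{thm:drift}
Assume \ref{A1}, \ref{A4}, $nh\ge1$ and $nh^2\to0$, and fix $\ep\in[1/2,1)$. Then
$\cR_n^\mu(M,L^{-3})\to1$ for every fixed $M$, even when $\sigma$ is known.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}, by means of two coupling
lemmas from Appendix~\ref{app:coupling}. Table~\ref{tab} lists the first exponents
for a fixed horizon, and for the step $h=n^{-0.55}$ used by \citet{NS}.

\begin{table}[ht]
\centering
\caption{Shortest consistent list and optimal rate for $\sigma$, up to logarithmic
factors, under \ref{A1}--\ref{A3}. Optimality in the last column uses \ref{A4}
when $\ep\ge1/2$.}\label{tab}
\medskip
\begin{tabular}{ccccc}
\toprule
proportion of outliers & length $K$ & $p$ & $h=1/n$ & $h=n^{-0.55}$\\
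\midrule
$0<\ep<1/2$   & 1 & 2 & $n^{-1/4}$  & $n^{-1/4}$\\
$\ep=1/2$     & 2 & 3 & $n^{-1/6}$  & $n^{-11/80}$\\
$1/2<\ep<2/3$ & 2 & 4 & $n^{-1/8}$  & $n^{-11/120}$\\
$\ep=2/3$     & 3 & 5 & $n^{-1/10}$ & $n^{-11/160}$\\
$2/3<\ep<3/4$ & 3 & 6 & $n^{-1/12}$ & $n^{-11/200}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The second term of $r_n$ dominates exactly when $T>h^{-1/(p-1)}$. Beyond that
horizon, and under \ref{A4}, a longer record does not improve the rate, while a
finer grid does. Under $nh^2\to0$ this can happen only for $\ep\ge1/2$.
\end{remark}

\section{Concluding remarks}\label{sec:conc}

We have determined the shortest consistent list for a constant diffusion
coefficient at every contamination level. We have also determined the optimal
exponent, under strong mean reversion in the case of long horizons. Several points
remain open. The upper and lower bounds differ by a power of $\log n$. We do not
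know whether \ref{A4} can be removed. The outliers in the lower bounds use the
future of the path, and we make no claim that the same exponents are optimal for
non-anticipating outliers. Finally, $\hat\Theta_n$ is defined by a feasibility
problem, for which we have not given a fast algorithm.

\appendix
\renewcommand{\thesection}{A.\arabic{section}}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

In the appendices $n$ is large, and constants may depend on the model and on $\ep$.

\begin{lemma}\label{lem:typ}
Let $x_i=X_{ih}$ and $I=\{i:R_i=0\}$. Then $(x,I)$ is $\theta$-typical with
probability tending to one, uniformly in $\theta$.
\end{lemma}

\begin{proof}
By \ref{A2}, the generator applied to $e^{cx^2}$ is bounded above if $c$ is small.
It\^o's formula and stopping give
$\Pr(\sup_{t\le T}|X_t|>L)\le C(1+T)e^{-cL^2}$. By Gaussian tail bounds, with
probability tending to one we also have $|w_{jh}-w_{ih}|\le L\sqrt{|j-i|h}$ and
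$|w_t-w_{ih}|\le L\sqrt h$ for all $i,j\le n$ and $t\in[ih,(i+1)h]$. We work on
these events, on which $|b(X_t,\mu)|\le CL$ for $t\le T$. Condition \ref{T1}
follows from \eqref{eq:sde} if $|j-i|h\le1$, and from $|x_i|\le L$ otherwise.

In \ref{T2}, $e_j$ differs from $\sigma$ times the corresponding Wiener increment
by at most $CLsh^{3/2}$. This changes the square root by at most
$CLh\sqrt s\le CL/\sqrt N$, because $Nsh^2\le1$. The norm of a standard normal
vector in $\R^N$ is within $L+1$ of $\sqrt N$, except with probability
$2e^{-L^2/2}$. A union bound over $(a,s,N)$ gives \ref{T2}.

Hoeffding's inequality and a union bound give \ref{T4}. For \ref{T5}, write
$(x_i-x_{i-1})^2/h=\sigma^2\xi_i^2+O(L^2\sqrt h)$, with $\xi_i$ the normalized
Wiener increments. The errors add up to $O(L^2\sqrt{|J|})$ when $|J|\le1/h$. The
variables $(1-R_{i-1})(1-R_i)\xi_i^2$ are sub-exponential with mean $\alpha^2$, and
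are independent along each parity class of $i$. By Bernstein's inequality their
sum is within $L^2\sqrt{|J|}$ of its mean, except with probability $4e^{-cL^2}$.
A union bound gives \ref{T5}.

For \ref{T3} we use Harris' theorem in the form of \citet{HM}: a Lyapunov
inequality for $V$, together with a minorization on a sufficiently large sublevel
set, implies geometric convergence in the norm weighted by $1+V$, with constants
depending only on those two conditions. Here the Lyapunov inequality for $V(x)=x^2$
follows from \ref{A2}, and the minorization on compact sets from Girsanov's theorem,
both uniformly in $\theta$. Thus
\[
|\E[f(X_{s+t})\mid X_s=x]-\nu_\theta(f)|\le Ce^{-ct}(1+x^2)
\qquad\text{whenever }|f(y)|\le1+y^2 .
\]
Since $\sup_t\E X_t^4\le C$, expanding the square gives
$\E|n^{-1}\sum_if(x_i)-\nu_\theta(f)|^2\le C/T$. Apply this to
$f(y)=(1+z^2)1\{y>z\}$ for $z\ge0$ and to $f(y)=(1+z^2)1\{y\le z\}$ for $z<0$, and
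integrate over $z$. The expected distance in \ref{T3} is then at most $CT^{-1/2}$,
so \ref{T3} fails with probability at most $C/L$.
\end{proof}

This proves the coverage statement, whatever $Z$ is. The rest of the proof is
deterministic. We first note that
\begin{equation}\label{eq:ident}
|\mu-\mu'|\le C\{W_1(\nu_\theta,\nu_{\theta'})+|\sigma-\sigma'|\}.
\end{equation}
Indeed, $\nu_\theta$ has density proportional to
$\exp\{2\sigma^{-2}\int_0^xb(y,\mu)\,dy\}$, with uniformly Gaussian tails. Hence its
distribution function, minus $1_{[0,\infty)}$, is a continuously differentiable
function of $\theta$ with values in $L^1(\R)$. In particular it is Lipschitz in
$\sigma$. By \ref{A3}, for each $\sigma$ it is injective in $\mu$ and has an
injective derivative. If $W_1(\nu_{\mu,\sigma},\nu_{\mu',\sigma})/|\mu-\mu'|$ tended
to zero along a sequence, a convergent subsequence would contradict one of these
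two properties. This proves \eqref{eq:ident}.

Put
\[
\delta=r_nL^9,\qquad k_0=\big\lfloor\min\{n,(h\delta^2)^{-1}\}\big\rfloor,\qquad
k_{l+1}=\lfloor k_l\delta^4L^{-13}\rfloor .
\]
Then $\delta\to0$ and $k_1\le1/h$. The definition of $r_n$ gives
$k_0\delta^{2p}\ge\frac12L^{9(2p-2)}$, and therefore
\begin{equation}\label{eq:sizes}
k_K\ge cL^{23K-18}\quad\text{if }p=2K,\qquad
k_{K-1}\delta^2\ge cL^{23(K-1)}\quad\text{if }p=2K-1 .
\end{equation}
In the second case $K\ge2$, since $\ep>0$.

\begin{lemma}[Separation]\label{lem:sep}
Let $(x,I)$ be $\theta$-typical and $(x',I')$ be $\theta'$-typical, with
$|\sigma-\sigma'|\ge\delta$. Suppose that either $J=\{1,\ldots,n\}$ and $k=k_0$, or
$J$ is an interval with $k$ elements and $k\le1/h$. If $k\ge\delta^{-2}L^6$, then
\[
D:=\max_{i\in J}|x_i-x_i'|\ge\delta^2L^{-4}\sqrt{kh}.
\]
\end{lemma}

\begin{proof}
Apply \ref{T2} to both paths with $a=\min J$, $s=\lfloor k\delta^2L^{-6}\rfloor$
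and $N=\lfloor(|J|-1)/s\rfloor$. Then $N\ge cL^6\delta^{-2}$ and $sh\le L^{-6}$. By
\ref{A1} and \ref{T1}, $|e_j-e_j'|\le CD+CLsh|\mu-\mu'|$. The triangle inequality
in $\R^N$ gives
\begin{equation}\label{eq:basic}
|\sigma-\sigma'|\le\frac{C\delta}{L}+\frac{CD}{\sqrt{sh}}+CL\sqrt{sh}\,|\mu-\mu'| .
\end{equation}
If $k\le1/h$, the last term is at most $C\delta L^{-2}$. If $J=\{1,\ldots,n\}$, the
two empirical laws are within $D$ of each other in $W_1$, so \ref{T3} and
\eqref{eq:ident} give
\begin{equation}\label{eq:mu}
|\mu-\mu'|\le C\big(|\sigma-\sigma'|+D+LT^{-1/2}\big).
\end{equation}
Since $\sqrt{sh/T}\le\delta L^{-3}$, the last term of \eqref{eq:basic} is then at
most $CL^{-2}(|\sigma-\sigma'|+D)+C\delta/L$. In both cases
$D\ge c\delta\sqrt{sh}\ge c\delta^2L^{-3}\sqrt{kh}$.
\end{proof}

\begin{proof}[Proof of part \textup{(a)}]
Suppose that $K+1$ typical pairs agree with $Y$ on their index sets, and that their
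values of $\sigma$ are at mutual distances at least $\delta$. Let $l_*=K$ if $p=2K$
and $l_*=K-1$ if $p=2K-1$. For $0\le l\le l_*$ we construct an interval $J_l$ and a
partition of the paths into $l+1$ classes, such that paths in different classes
differ at every point of $J_l$. Here $J_0=\{1,\ldots,n\}$, and $|J_l|=k_l$ for
$l\ge1$.

Given stage $l<l_*$, choose a class with at least two members. By
\eqref{eq:sizes} we have $k_{l+1}\ge1$, so $k_l\ge\delta^{-2}L^6$ and
Lemma~\ref{lem:sep} applies to two of them. At some $i\in J_l$, the ordered values
of the paths in this class therefore have a gap of at least
$K^{-1}\delta^2L^{-4}\sqrt{k_lh}$. Split the class at that gap, and let
$J_{l+1}\subset J_l$ be an interval with $k_{l+1}$ elements that contains $i$. By
\ref{T1}, on $J_{l+1}$ each path stays within
$L^2\sqrt{k_{l+1}h}\le\delta^2L^{-9/2}\sqrt{k_lh}$ of its value at $i$. So the gap
persists on $J_{l+1}$, which completes the induction.

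Write $J=J_{l_*}$ and $k=|J|$. Paths in different classes have index sets that are
disjoint on $J$, because at a common index both would equal $Y_i$.

If $p=2K$, all $K+1$ classes are singletons, and \ref{T4} gives
$(K+1)(\alpha k-L\sqrt k)\le k$. This is impossible, since $(K+1)\alpha>1$ and
$k\ge cL^5$.

If $p=2K-1$, then $\alpha=1/K$. There are $K-1$ singletons and one class
$\{(x,I),(x',I')\}$. Applying \ref{T4} to the singletons gives
$|(I\cup I')\cap J|\le k/K+(K-1)L\sqrt k$. Applying it also to $I$ and $I'$ gives
\[
|(I\,\triangle\,I')\cap J|\le2KL\sqrt k .
\]
Since $x=x'$ on $I\cap I'$, the two sums in \ref{T5} have the same terms, apart
from $O(L\sqrt k)$ terms that are each at most $L^4$. As $k\le1/h$, we get
$\alpha^2k|\sigma^2-\sigma'^2|\le CL^5\sqrt k$. Thus $k\delta^2\le CL^{10}$, which
contradicts \eqref{eq:sizes}.
\end{proof}

\begin{proof}[Proof of part \textup{(b)}]
Here $K=1$, $p=2$ and $r_n=n^{-1/4}=o(T^{-1/2})$. Consider two typical pairs that
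agree with $Y$. Since $\alpha>1/2$, \ref{T4} forces their index sets to meet in
every interval with $\lceil L^3\rceil$ elements. By \ref{T1},
$D=\max_i|x_i-x_i'|\le L^4\sqrt h\le L^4T^{-1/2}$. Part (a) gives
$|\sigma-\sigma'|<\delta$. Inequality \eqref{eq:mu} holds for any two typical
pairs, and it gives the claim.
\end{proof}

\section{Two coupling lemmas}\label{app:coupling}

Let $\cB^+$ and $\cB^-$ be finite indexed families of subsets of $\{1,\ldots,n\}$,
called blocks, and fix $\lambda>0$. A \emph{$u$-selection} from a family contains
each of its blocks independently with probability $1-e^{-\lambda u}$.

\begin{definition}
A law $P$ on $\R^n$ is \emph{$(u,\rho)$-linked} to a law $P'$ if there is a
coupling $(U,A,U',A')$ with the following properties.
\begin{itemize}
\item $U\sim P$, and $A$ is a $u$-selection from $\cB^+$ independent of $U$.
\item $U'\sim P'$, and $A'$ is a $u$-selection from $\cB^-$ independent of $U'$.
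\item With probability at least $1-\rho$, $U_i=U_i'$ for every $i$ that lies in no
block of $A$ or $A'$.
\end{itemize}
\end{definition}

Note that $A$ may depend on $U'$, and $A'$ on $U$. The first lemma produces a link
from a decomposition of the score.

\begin{lemma}\label{lem:link}
Let $(P_t)_{0\le t\le1}$ have positive densities $\pi_t$ that are differentiable in
$L^1$, with derivative $\ell_t\pi_t$, and let $\rho>0$. Suppose that for each $t$
there is a decomposition into integrable functions,
\[
\ell_t=\sum_{B\in\cB^+}g_B+\sum_{B\in\cB^-}g_B+\zeta,
\]
such that $\E_t[g_B\mid x_i,\ i\notin B]=0$ for every block $B$ and
\[
\E_t|\zeta|+2\sum_B\E_t(|g_B|-\lambda/2)_+\le\rho .
\]
Then $P_0$ is $(1,\rho)$-linked to $P_1$.
\end{lemma}

\begin{proof}
\emph{Step 1: links compose.} Let $(U,A_1,U',A_1')$ be a $(u_1,\rho_1)$-link and
$(U',A_2,U'',A_2')$ a $(u_2,\rho_2)$-link. Realize them conditionally independently
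given $U'$. Since $A_2$ is independent of $U'$, it is independent of $(U,A_1)$. So
$A_1\cup A_2$ is a $(u_1+u_2)$-selection independent of $U$. In the same way
$A_1'\cup A_2'$ is a $(u_1+u_2)$-selection independent of $U''$. This gives a
$(u_1+u_2,\rho_1+\rho_2)$-link.

\emph{Step 2: a short link.} Fix $t<1$ and write $P=P_t$. Truncate each $g_B$ at
$\pm\lambda/2$ and subtract its conditional mean again. This changes $g_B$ by at
most $2\E_t(|g_B|-\lambda/2)_+$ in $L^1(P)$. So we may assume $|g_B|\le\lambda$ and
$\E_t|\zeta|\le\rho$.

Let $S_B$ be the law of $(x,x')$, where $x\sim P$ and $x'$ is obtained by
resampling the coordinates in $B$ from their conditional law. It is symmetric.
Define nonnegative measures
\[
\Pi_B=(\lambda+g_B(x'))\,S_B\quad(B\in\cB^+),\qquad
\Pi_B=(\lambda-g_B(x))\,S_B\quad(B\in\cB^-).
\]
Their pairs of marginals are $(\lambda P,(\lambda+g_B)P)$ and
$((\lambda-g_B)P,\lambda P)$ respectively. For small $u$, add mass on the diagonal
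to $u\sum_B\Pi_B$ so that the first marginal becomes $P$. The second marginal is
then $\tilde P=(1+u\sum_Bg_B)P$, and $\TV(\tilde P,P_{t+u})\le u\rho/2+o(u)$. Here
$n$ is fixed and $u\to0$.

On the component $u\Pi_B$, set $(A,A')=(\{B\},\emptyset)$ if $B\in\cB^+$ and
$(A,A')=(\emptyset,\{B\})$ if $B\in\cB^-$. On the added diagonal mass, let both be
empty. Then $x=x'$ outside the selected block. The restriction of the law of $x$ to
$\{A=\{B\}\}$ is $u\lambda P$, and so is the restriction of the law of $x'$ to
$\{A'=\{B\}\}$. Hence $(x,A)$ and $(x',A')$ are within $O(u^2)$ in total variation
of $P$ and $\tilde P$, each paired with an independent $u$-selection. Correcting
both pairs by maximal couplings shows that $P_t$ is $(u,u\rho/2+o(u))$-linked to
$P_{t+u}$.

\emph{Step 3.} Let $\Delta(t)$ be the infimum of the $\rho'$ for which $P_0$ is
$(t,\rho')$-linked to $P_t$. Let $t_*$ be the supremum of the $t$ with
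$\Delta(t)\le3\rho t/4$. A maximal coupling with independent selections, together
with Step 1, gives $\Delta(t)\le\Delta(t')+\TV(P_{t'},P_t)$ for $t'<t$. Hence
$\Delta(t_*)\le3\rho t_*/4$. Steps 1 and 2 rule out $t_*<1$. Therefore
$\Delta(1)<\rho$.
\end{proof}

The \emph{grid of step $k$} is the family of the nonempty blocks
\[
B_m=\{i\in\{1,\ldots,n\}:|i-mk|<k\},\qquad m=0,1,2,\ldots
\]
The grid of step $1$ consists of the singletons. The second lemma fits arbitrarily
many hypotheses into one data set. Its cost depends on the number of grids, and not
on the number of hypotheses.

\begin{lemma}\label{lem:share}
Let $\kappa,H\ge1$ be integers, and let $\cB^+$ consist of $\kappa-1$ grids.
Suppose that either $\cB^-$ is empty and $\alpha\le1/\kappa$, or $\cB^-$ consists
of the singletons and $\alpha<1/\kappa$. Then there is $\lambda>0$, depending only
on $(\kappa,H,\alpha)$, with the following property. If a law $P$ is
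$(1,\rho)$-linked to each of $P^1,\ldots,P^H$, then there is a single law $Q$ that
is, for every $j$, within $\rho$ in total variation of an $\ep$-contamination of
$P^j$.
\end{lemma}

\begin{proof}
Choose $\lambda$ so that $\eta=1-e^{-\lambda}$ satisfies $2H\sqrt\eta\le1$ and, in
the second case, $(1-\eta)/\kappa\ge\alpha$.

\emph{The schedule.} For a grid of step $k$, cut the integers into cells
$[mk,(m+1)k)$, so that $B_m$ lies in cells $m-1$ and $m$. In each cell, give every
$j\le H$ a left bit and a right bit that are independent Bernoulli$(\sqrt\eta)$
variables. Since $2H\sqrt\eta\le1$, the $H$ pairs can be coupled so that at most one
$j$ has a nonzero bit. Do this independently over cells and grids. Put $B_m$ in
$A^j$ if both the right bit of $j$ in cell $m-1$ and its left bit in cell $m$ equal
one. Then each $A^j$ is a $1$-selection from $\cB^+$. Moreover, in each grid, every
index $i$ is covered by $A^j$ for at most one $j$.

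\emph{The paths.} Draw $U\sim P$ independently of the schedule. For each $j$, draw
$(U^j,A'^j)$ from its conditional law given $(U,A^j)$ in the link from $P$ to
$P^j$.

\emph{The data.} At time $i$ create $\kappa$ slots. Slot $0$ holds $U_i$. For
$1\le l<\kappa$, slot $l$ holds $U_i^j$ if $A^j$ covers $i$ in the $l$th grid, and
holds $U_i$ if there is no such $j$. Let $\tau_1,\ldots,\tau_n$ be independent,
uniform on the slots, and independent of all previous variables. Let $Y_i$ be the
content of slot $\tau_i$, and let $Q$ be the law of $Y$.

Fix $j$. Let $l(j,i)$ be the first grid in which $A^j$ covers $i$, or $0$ if there
is none. Call $i$ an inlier if $\tau_i=l(j,i)$ and $\{i\}\notin A'^j$. Conditionally
on the schedule, the paths and $A'^j$, the events $\{\tau_i=l(j,i)\}$ are
independent with probability $1/\kappa$. Also $A'^j$ is independent of $U^j$. So the
inlier indicators are independent of each other and of $U^j$, with mean $1/\kappa$
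or $(1-\eta)/\kappa$. Thin them independently to mean $\alpha$. On the event of
agreement in the $j$th link, $Y_i=U_i^j$ at every inlier. Resetting $Y_i$ to
$U_i^j$ at the inliers thus changes $Y$ with probability at most $\rho$, and it
produces an $\ep$-contamination of $P^j$.
\end{proof}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:drift}}\label{app:lower}

For Theorem~\ref{thm:lower}(a), take $K$ independent diffusions with the same $\mu$
and distinct values of $\sigma$. At each time, report one of them chosen uniformly
at random. Since $1/K\ge\alpha$, the resulting law lies in all $K$ classes. If $r$
is less than half the smallest gap, a list of length $M<K$ always misses one of the
values by more than $r$. Some value is therefore missed with probability at least
$1/K$.

We now prove the other two statements. Constants may also depend on the fixed number
$H$ of hypotheses. Note that \ref{A1} and \ref{A4} imply \ref{A2}.

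\subsection*{Reduction to the Euler scheme}

Let $\bar P_\theta$ be the law of the chain
\[
x_i=x_{i-1}+h\,b(x_{i-1},\mu)+\sigma\sqrt h\,\xi_i,\qquad i=1,\ldots,n,
\]
with independent standard normal $\xi_i$. By Girsanov's theorem, the
Kullback--Leibler divergence of the law of $(X_h,\ldots,X_{nh})$ from
$\bar P_\theta$ is at most
\[
\frac1{2\sigma^2}\sum_{i=1}^n\int_{(i-1)h}^{ih}
\E\{b(X_t,\mu)-b(X_{(i-1)h},\mu)\}^2dt\le Cnh^2 .
\]
So the two laws are $o(1)$ apart in total variation. Their contaminations remain
so when the same conditional law of $Z$ given $(U,R)$ is used for both.

Let $\delta$ now denote the radius in the statement to be proved. Fix $H$, an
interior point $\theta_0$, and a unit vector $v$ that moves only $\sigma$ or only
$\mu$, as appropriate. Put $\theta_j=\theta_0+3j\delta v$ for $1\le j\le H$. It is
enough to find families $\cB^\pm$ as in Lemma~\ref{lem:share} such that, for the
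$\lambda$ of that lemma,
\begin{equation}\label{eq:goal}
\bar P_{\theta_0}\text{ is $(1,o(1))$-linked to }\bar P_{\theta_j}
\text{ for each }j\le H .
\end{equation}
Indeed, one law $Q$ is then within $o(1)$ of every $\cQ_n(\theta_j)$. A list of
length $M$ is within $\delta$ of at most $M$ of the $H$ values. So for some $j$ it
succeeds with probability at most $M/H+o(1)$, and $H$ is arbitrary.

We prove \eqref{eq:goal} by applying Lemma~\ref{lem:link} to
$P_t=\bar P_{\theta_0+3jt\delta v}$. For fixed $n$ this family is differentiable in
$L^1$, by \ref{A1} and the Gaussian form of its transitions. All estimates below
are under $P_t$ and are uniform in $t$.

\subsection*{Localizing the score}

We use Gaussian integration by parts. This is a finite-dimensional form of the
representation of scores by Malliavin calculus, as in \citet{Gobet}. Put
$f_i=1+h\,\partial_xb(x_{i-1},\mu)$. Call $V=(V_i)$ a \emph{field} if $V_0=0$ and,
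for some deterministic $c_i$, each $V_i-c_i\xi_i$ is a function of
$x_1,\ldots,x_{i-1}$ with all moments finite. Define
\[
\cD(V)=\sum_{i=1}^nd_i(V),\qquad d_i(V)=(V_i-f_iV_{i-1})\xi_i-c_i .
\]
The $d_i(V)$ are martingale differences, and $\cD$ is linear. With $\xi_{n+1}=0$,
regrouping the terms gives
\[
\cD(V)=\sum_{i=1}^n\{V_i(\xi_i-f_{i+1}\xi_{i+1})-c_i\}
=-\sigma\sqrt h\sum_{i=1}^n\frac{\partial_{x_i}(V_i\pi_t)}{\pi_t}.
\]
The $i$th term has conditional mean zero given the coordinates other than $x_i$.
Hence, if $V$ vanishes outside a block $B$, then $\cD(V)$ has conditional mean zero
given the coordinates outside $B$.

On the grid of step $k$, the functions $\Lambda_m(i)=(1-|i-mk|/k)_+$ sum to one,
and $\Lambda_m$ vanishes on $\{1,\ldots,n\}\setminus B_m$. Thus
$\cD(V)=\sum_m\cD(\Lambda_mV)$ is a decomposition of the kind required by
Lemma~\ref{lem:link}. Write $\|G\|=(\E_t|G|^L)^{1/L}$. We have
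\[
d_i(\Lambda_mV)=\Lambda_m(i)\,d_i(V)+\{\Lambda_m(i)-\Lambda_m(i-1)\}f_iV_{i-1}\xi_i,
\]
and at most $2k$ of these terms are nonzero. The square function inequality of
\citet{Burk} and Minkowski's inequality give
$\|\sum_id_i\|\le L(\sum_i\|d_i\|^2)^{1/2}$ for martingale differences. Therefore
\begin{equation}\label{eq:local}
\|\cD(\Lambda_mV)\|\le CL\Big(\sqrt k\,\max_i\|d_i(V)\|
+\sqrt{L/k}\,\max_i\|V_i\|\Big).
\end{equation}

We need two more elementary facts. First, if there are $O(n)$ blocks and
$\|g_B\|\le C/L$ for all of them, then
\begin{equation}\label{eq:trunc}
\sum_B\E_t(|g_B|-\lambda/2)_+\le\sum_B\frac\lambda2\Big(\frac{2\|g_B\|}{\lambda}\Big)^L
\le Cn(C/L)^L\to0 .
\end{equation}
Second, let $G_0$ be deterministic and $G_i=\beta_iG_{i-1}+\omega\xi_i$, where
$\omega>0$ and the $\beta_i$ are predictable with $|\beta_i|\le\beta<1$. Then
$\E_t\cosh(uG_i)\le e^{u^2\omega^2/2}\,\E_t\cosh(\beta uG_{i-1})$. Iterating gives a
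sub-Gaussian bound, and so
\begin{equation}\label{eq:subg}
\|G_i\|\le C\big(|G_0|+\omega\sqrt{L/(1-\beta)}\big).
\end{equation}

\subsection*{Proof of Theorem \ref{thm:lower}(b)}

Here $\delta=r_nL^{-3}$, and the score is $\ell_t=\delta_t\sum_i(\xi_i^2-1)$ with
$|\delta_t|\le C\delta$. Let $\Gamma=\lceil r_n^{-2}\rceil$, so that
\[
\delta\sqrt\Gamma\le CL^{-3},\qquad h\Gamma^{p-1}\le C .
\]
Define fields $V^{(q)}$ by $V^{(q)}=0$ for $q\le0$ and
\[
V_i^{(q)}=(1-\Gamma^{-q})V_{i-1}^{(q)}+\xi_i\qquad(1\le q\le p-1).
\]
There is one exception. If $n^{p-1}h^p>1$, define the top field instead by
$V_i^{(p-1)}=f_iV_{i-1}^{(p-1)}+\xi_i$. In that case \ref{A4} holds, so
$0\le f_i\le1-ch$, and also $1/h\le\Gamma^{p-1}$.

In all cases, \eqref{eq:subg} gives, for $1\le q\le p-1$,
\begin{equation}\label{eq:fields}
d_i(V^{(q)})=\xi_i^2-1-a_i^{(q)}\xi_i,\qquad
\|V_i^{(q)}\|\le C\sqrt{L\Gamma^q},\qquad
\|a_i^{(q)}\|\le C\sqrt{L\Gamma^{-q}} .
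\end{equation}
Here $a_i^{(q)}=\{\Gamma^{-q}+h\,\partial_xb(x_{i-1},\mu)\}V_{i-1}^{(q)}$ is
predictable, except that $a^{(p-1)}=0$ in the exceptional case.

Let $E$ be the set of nonnegative integers among $p-2,p-4,\ldots$, and put
$F^{(e)}=V^{(e+1)}-V^{(e-1)}$ for $e\in E$. These fields add up to $V^{(p-1)}$, so
\[
\ell_t=\delta_t\sum_{e\in E}\cD(F^{(e)})+\zeta,\qquad
\zeta=\delta_t\sum_ia_i^{(p-1)}\xi_i .
\]
In the exceptional case $\zeta=0$. Otherwise $\Gamma^p\ge n$, and orthogonality of
the summands gives
\[
\E_t|\zeta|\le C\delta\sqrt{nL\Gamma^{1-p}}\le C\delta\sqrt{L\Gamma}\to0 .
\]

Localize $F^{(e)}$ on the grid of step $k=\Gamma^e$. For $e\ge2$ the terms
$\xi_i^2-1$ cancel in $d_i(F^{(e)})$. For $e\le1$ they remain, but then
$\Gamma^{(1-e)/2}\ge1$. So \eqref{eq:fields} gives, for every $e\in E$,
\[
\|d_i(F^{(e)})\|\le CL\,\Gamma^{(1-e)/2},\qquad
\|F_i^{(e)}\|\le C\sqrt L\,\Gamma^{(e+1)/2}.
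\]
By \eqref{eq:local}, the functions $g_B=\delta_t\cD(\Lambda_mF^{(e)})$ satisfy
$\|g_B\|\le C\delta L^2\sqrt\Gamma\le C/L$. Hence \eqref{eq:trunc} applies.

Let $\cB^+$ consist of the grids with $e\ge1$, and let $\cB^-$ be the grid with
$e=0$ if there is one. Lemma~\ref{lem:link} now gives \eqref{eq:goal}. It remains
to check that these families are allowed in Lemma~\ref{lem:share} with $\kappa=K$.
\begin{itemize}
\item If $p=2K$, then $E=\{0,2,\ldots,2K-2\}$. So $\cB^+$ has $K-1$ grids, $\cB^-$
consists of the singletons, and $\alpha<1/K$.
\item If $p=2K-1$, then $E=\{1,3,\ldots,2K-3\}$. So $\cB^+$ has $K-1$ grids,
$\cB^-$ is empty, and $\alpha=1/K$.
\end{itemize}
This completes the proof.\qed

\subsection*{Proof of Theorem \ref{thm:drift}}

Here $\delta=L^{-3}$, and we regard $v$ as a vector in $\R^d$. The score is
\[
\ell_t=3j\delta\sum_i\psi_i\xi_i,\qquad
\psi_i=\sigma^{-1}\sqrt h\,v^\top\partial_\mu b(x_{i-1},\mu).
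\]
By \ref{A4}, $b(\cdot,\mu)$ has a zero $x_*$, which is bounded uniformly in $\mu$.
By the mean value theorem, \eqref{eq:subg} applies to $x_i-x_*$ with $\beta=1-ch$
and $\omega=\sigma\sqrt h$. Hence $\|x_i\|\le C\sqrt L$ and
$\|\psi_i\|\le C\sqrt{Lh}$.

Define the predictable field $V_i=f_iV_{i-1}+\psi_i$. Then $\ell_t=3j\delta\,\cD(V)$
exactly, and
\[
\|d_i(V)\|\le CL\sqrt h,\qquad \|V_i\|\le C\sqrt{L/h}.
\]
Localize $V$ on the grid of step $k=\lceil1/h\rceil$. By \eqref{eq:local}, the
functions $g_B=3j\delta\,\cD(\Lambda_mV)$ satisfy $\|g_B\|\le C\delta L^2=C/L$. Let
$\cB^+$ be this grid and let $\cB^-$ be empty. Lemma~\ref{lem:link} and
\eqref{eq:trunc} give \eqref{eq:goal}. Lemma~\ref{lem:share} applies with
$\kappa=2$, because $\alpha\le1/2$.\qed

\end{document}
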